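# The integrality gap of minimum disagreement preordering with absolute values in $[1,\kappa]$ is $\kappa^{1/3-o(1)}$, and so is its approximation threshold unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

The deviation of a weighted network from transitivity is measured by its minimum disagreement with a preorder. We study the relative error with which this number can be estimated when all values have absolute value between $1$ and $\kappa$. For large $\kappa$, we construct instances on which the linear program relaxation with all triangle and odd closed walk inequalities is off by a factor of $\Omega((\kappa/\log\kappa)^{1/3})$. The same construction shows, for every $\varepsilon>0$ and every sufficiently large fixed $\kappa$, that no polynomial-time algorithm achieves the factor $\kappa^{1/3-\varepsilon}$ unless NP ⊆ BPP. Conversely, we round the relaxation with triangle inequalities alone to a preorder whose expected disagreement is within a factor of $O(\kappa^{1/3})$. For correlation clustering, the corresponding gap is only $\Theta(\log\kappa)$.

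## 1 Introduction

We ask how closely an efficient algorithm can determine the extent to which a social network fails to be transitive. Each ordered pair of accounts carries a value. Its sign says whether the first account appears to follow the second, and its magnitude says how strong the evidence is. The network is compared with the preorder, i.e., the reflexive and transitive relation, that contradicts the least evidence:

**Definition 1.** Let $V$ be a finite set, and let $c_{ij}\in\mathbb R$ for all distinct $i,j\in V$. The *disagreement* of a preorder on $V$ is the sum of $|c_{ij}|$ over the positive pairs it omits and the negative pairs it contains. The *minimum disagreement preordering problem* asks for a preorder whose disagreement attains the minimum, $D(c)$. For $\kappa\ge1$, we call $c$ *$\kappa$-bounded* if $|c_{ij}|\ge1$ and $c_{ij}\le\kappa$ for all pairs.

The optimal solutions are those of the maximum value preordering problem studied by Irmai, Moeller and Andres (2025). If $B(c)>0$ is the sum of the positive values, their *transitivity index* is $T(c)=1-D(c)/B(c)$. Their $4$-approximation concerns $T(c)$ and does not bound the relative error in the deviation $1-T(c)$. They certify this deviation by a linear program (LP), which they tighten by odd closed walk inequalities, and they find the certificates to be close on Twitter networks. This raises two questions: how good are such certificates in the worst case, and how far can they be improved?

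In this article, we answer both questions up to a factor of $\kappa^{o(1)}$. For large $\kappa$, we construct instances with values in $\{\pm1,\pm\kappa\}$ on which the tightened LP underestimates $D(c)$ by a factor of $\Omega((\kappa/\log\kappa)^{1/3})$ (Theorem 2). For every $\varepsilon>0$ and sufficiently large fixed $\kappa$, we show that no polynomial-time method estimates $D(c)$ within $\kappa^{1/3-\varepsilon}$ unless NP ⊆ BPP (Theorem 3). Finally, we show by randomized rounding that already the untightened LP is within $O(\kappa^{1/3})$ on every $\kappa$-bounded instance, regardless of its size (Theorem 4).

## 2 Related work

NP-hardness of preordering is due to Wakabayashi (1998). For values in $\{-1,1\}$, minimizing disagreement is known as transitivity editing, whose exact and parameterized complexity is studied by Böcker et al. (2009) and Weller et al. (2012). Odd closed walk inequalities originate with Müller (1996) and are transferred to preorders by Irmai et al. (2025). Stein et al. (2026) give partial optimality conditions. We know of no published analysis of the approximability of $D(c)$ as a function of $\kappa$.

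The symmetric counterpart of our problem is correlation clustering (Bansal et al., 2004). Our notion of boundedness is that of Jafarov et al. (2020), who motivate it by asymmetric classification errors. They give a $(3+2\ln\kappa)$-approximation and an integrality gap of $\Omega(\log\kappa)$. By Theorem 2, dropping symmetry turns this logarithm into a power.

Disagreement minimization also contains the directed multicut problem, for which Chuzhoy and Khanna (2009) establish a polynomial integrality gap and strong hardness. Filling such instances with small values yields some polynomial gap in $\kappa$, but makes $\kappa$ grow with $|V|$. From their reduction, we take the idea of arranging shared elements in a series of layers, one per accepted answer. We combine it with the projection games of Minzer and Zheng (2024), with random sparsification to large girth as in Dinitz et al. (2012), and with a multiscale order as in Charikar et al. (2007) and Guruswami et al. (2008). The task specific to our setting is to keep the number of fractional pairs small, since every pair has a cost.

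Our algorithm is closest to the uncapacitated multicut algorithm of Kortsarts et al. (2005), which builds on Varadarajan and Venkataraman (2004). From there, we take the idea of paying for a cut with the pairs it disconnects. We need a version that loses no logarithm of $|V|$ and charges only fractional pairs. To handle cycles, we adapt random pivoting (Ailon et al., 2008; Jafarov et al., 2020) and a halving argument known from reachability algorithms (see Fineman, 2018).

## 3 Minimum disagreement preordering problem

Write $V_2$ for the set of ordered pairs of distinct nodes and $[q]$ for $\{1,\dots,q\}$. Paths are directed. We use the complements $d_{ij}=1-x_{ij}$ of the variables of Irmai et al. (2025) and set $d_{ii}=0$. Call $d\in[0,1]^{V_2}$ *feasible* if

$$d_{ik}\le d_{ij}+d_{jk}\qquad\forall\, i,j,k\in V. \tag{1}$$

Binary feasible points correspond to preorders, with $i\lesssim j$ if and only if $d_{ij}=0$. Thus, $D(c)$ is the minimum over binary feasible points of

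$$D_c(d)=\sum_{c_{ij}>0}c_{ij}\,d_{ij}+\sum_{c_{ij}<0}|c_{ij}|\,(1-d_{ij}). \tag{2}$$

For odd $k\ge3$ and nodes $v_0,\dots,v_{k-1}$, indexed modulo $k$, the odd closed walk inequality reads

$$\sum_{i=0}^{k-1}\bigl(d_{v_iv_{i+2}}-d_{v_iv_{i+1}}\bigr)\le\frac{k-1}{2}. \tag{3}$$

Let $D_{\rm LP}(c)$ be the minimum of (2) over all feasible points, and let $D_{\rm OCW}(c)$ be the minimum over those that also satisfy all inequalities (3). Then $D_{\rm LP}(c)\le D_{\rm OCW}(c)\le D(c)$. The following lemma identifies points that (3) cannot cut off.

**Lemma 1.** *If $d$ is feasible and $\{ij\in V_2\mid d_{ij}<1\}$ is acyclic, then $d$ satisfies all inequalities (3).*

*Proof.* Let $a_i=d_{v_iv_{i+1}}$, $b_i=d_{v_iv_{i+2}}$ and $\sigma_i=(1-b_i)+(a_i+a_{i+1}-b_i)$. Then (3) is equivalent to $\sum_i\sigma_i\ge1$. Both summands of $\sigma_i$ are non-negative, so $\sigma_i\ge|a_i+a_{i+1}-1|$. By acyclicity, the walk contains a loop or a step with $a_i=1$. We may therefore assume $a_0\in\{0,1\}$. As $k$ is odd,
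$$\sum_i\sigma_i\ge\Bigl|\sum_{i=0}^{k-1}(-1)^i(a_i+a_{i+1}-1)\Bigr|=|2a_0-1|=1.\qquad\square$$

## 4 Lower bounds

In this section, we derive the integrality gap and the hardness result from one randomized construction.

### 4.1 Projection games (Minzer and Zheng, 2024)

A *projection game* over $[q]$ is a list of $n\ge1$ constraints $(u,v,\pi)$, where $u$ is a left variable, $v$ is a right variable and $\pi\colon[q]\to[q]$. A labeling $\lambda$ of the variables by elements of $[q]$ satisfies the constraint if $\pi(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

**Theorem 1** (Minzer and Zheng, 2024). *For every $\varepsilon>0$, every sufficiently large power of two $q$ and every $\delta>0$, it is NP-hard to distinguish projection games over $[q]$ of value at least $1-\delta$ from those of value at most $q^{-(1-\varepsilon)}$.*

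This is the form stated in the abstract of their article, and we use that $\delta$ is chosen after $q$. Smaller alphabets are padded to $[q]$ by duplicating left labels and adding unused right labels, which preserves the value.

### 4.2 Construction

Fix a projection game over $[q]$ with $q\ge2$, and an integer $g\in[q]$. Let $n_v$ be the number of constraints with right variable $v$. Define
$$\Delta=2\lceil\log_2q\rceil+16,\qquad K=10^4q^2,\qquad H=q^K,$$
$$N=100\sum_{j=1}^{H}(gKHnq^2\Delta^2)^j,\qquad M=NK\Delta Hn,\qquad m=NgKHn=\frac{gM}{\Delta}.$$
Fix any $\kappa\ge q^3\Delta$. The $H$ words in $[q]^K$, ordered lexicographically, are called *heights*.

*Links.* For every right variable $v$, label $b\in[q]$ and height $h$, create a *pool* $(v,b,h)$ of $NK\Delta n_v$ arcs, called *links* of height $h$. Each link has two nodes of its own. There are $qM$ links in total.

*Gadgets.* For every constraint $(u,v,\pi)$, every $k\in\{0,\dots,K-1\}$ and every height $h$, create $Ng$ *gadgets* of type $(u,w)$, where $w$ is the prefix of $h$ of length $k$. There are $m$ gadgets in total. Each has one *layer* for every $a\in[q]$, and each layer has $\Delta$ *slots*. A slot in layer $a$ of a gadget of type $(u,w)$ makes three uniformly random choices, independently of all other slots:

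1. a constraint $(u,v',\pi')$ with left variable $u$,
2. a height $h'$ that begins with the word $wa$,
3. a link in the pool $(v',\pi'(a),h')$.

*Short cycles.* Consider the bipartite multigraph on gadgets and links in which every slot joins its gadget to its link. Call a cycle *short* if it contains at most $H$ gadgets. Two parallel edges count as a cycle. Discard one gadget from each short cycle.

*Digraph.* The digraph $G=(V,E)$ contains all links. For each remaining gadget, add *private* nodes $s_1,\dots,s_\Delta,p_0,\dots,p_q$ and the arcs $s_ip_0$. For each slot in layer $a$, add an arc from $p_{a-1}$ to the tail of its link and an arc from the head of its link to $p_a$. The nodes of a gadget are its private nodes and the ends of its links. There are at most $3q\Delta$ of these.

*Values.* Define
$$c_{ij}=\begin{cases}\kappa&\text{if }ij\in E,\\-\kappa&\text{if }ij\text{ is one of the pairs }s_1p_q,\dots,s_\Delta p_q\text{ of a gadget},\\1&\text{for all other pairs with a path from }i\text{ to }j\text{ in }G,\\-1&\text{otherwise.}\end{cases}$$

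For fixed $q$ and $\kappa$, the construction takes time polynomial in $n$.

**Lemma 2.** *With probability at least $0.92$, at most $m/8$ gadgets are discarded. In every outcome, $G$ is acyclic, and every path between two nodes of a gadget stays in that gadget.*

*Proof.* Two distinct slots choose the same link with probability at most $1/N$. A cycle through $j$ gadgets requires $j$ such coincidences on disjoint pairs of slots. Hence, the expected number of short cycles is at most
$$\sum_{j=1}^H(mq^2\Delta^2/N)^j=N/100\le m/100.$$
Markov's inequality gives the first claim.

Consecutive links on a walk lie in layers $a$ and $a+1$ of a gadget of some type $(u,w)$. Their heights begin with $wa$ and $w(a+1)$. Thus, heights increase strictly along walks. As every cycle would contain a link, $G$ is acyclic.

Suppose a path leaves a gadget $\Gamma$ and returns to it. It can leave only at the head of a link of $\Gamma$, and it first returns at the tail of a higher link of $\Gamma$. In between, it passes private nodes of at most $H-1$ other gadgets. Together with $\Gamma$, these yield a short cycle none of whose gadgets was discarded, a contradiction. $\square$

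### 4.3 Points with small disagreement

Cutting a link separates many pairs of $G$. By Lemma 2, we need to give up only those that lie in a common gadget.

**Lemma 3.** *In every outcome, $D_{\rm OCW}(c)\le6\kappa M$. If the game has value at least $1-1/(10q\Delta)$, then $D(c)\le7\kappa M$ with probability at least $0.9$.*

*Proof.* Give every link $e$ a length $y_e\in[0,1]$ and all other arcs of $G$ length $0$. For $ij\in V_2$, define
$$d_{ij}=\begin{cases}1&\text{if there is no path from }i\text{ to }j,\\\min\{1,\operatorname{dist}_y(i,j)\}&\text{if there is one and }i,j\text{ lie in a common gadget},\\0&\text{otherwise.}\end{cases}$$
To check (1), we may assume that there are paths from $i$ to $j$ and from $j$ to $k$, and that $d_{ik}>0$. Then $i$ and $k$ lie in a common gadget, which contains $j$ by Lemma 2. So (1) follows from the triangle inequality for distances. By Lemma 1, $d$ also satisfies (3).

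Pairs of value $-1$ contribute nothing to $D_c(d)$. Pairs of value $1$ contribute only within gadgets, in total at most
$$m\binom{3q\Delta}{2}\le5gq^2\Delta M\le5\kappa M.$$
If $z$ is the number of gadgets with $\operatorname{dist}_y(p_0,p_q)<1$, we obtain
$$D_c(d)\le\kappa\Bigl(\sum_ey_e+5M+\Delta z\Bigr). \tag{4}$$
By Lemma 2, each path from $p_0$ to $p_q$ uses one link from every layer of its gadget.

Firstly, let $y_e=1/q$ for all links. Then $\sum_ey_e=M$ and $z=0$, which proves the first claim.

Secondly, let $\lambda$ be a labeling that violates at most a fraction $\delta=1/(10q\Delta)$ of the constraints. Let $y_e=1$ on all pools $(v,\lambda(v),h)$, and $y_e=0$ elsewhere. Then $d$ is binary and $\sum_ey_e=M$. A gadget of type $(u,w)$ counts toward $z$ only if some slot in its layer $\lambda(u)$ chooses a violated constraint. For a uniformly random one of the $m$ gadgets, each such slot chooses a uniformly random constraint of the game. Hence,
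$$\mathbb E[\Delta z]\le\delta\Delta^2m=\delta\Delta gM\le M/10.$$
Markov's inequality and (4) prove the second claim. $\square$

### 4.4 Games of small value

A preorder has to interrupt the paths from $s_i$ to $p_q$ or pay for the pairs $s_ip_q$. We show that, if the game has small value, few links cannot interrupt most gadgets. The prefixes of different lengths prevent this from being done by omitting entire ranges of heights.

**Lemma 4.** *Let $\Lambda=\log_2(2q/g)$ and $R=10^{-4}gM/\Lambda$. If the game has value at most $1/g$, then $D(c)\ge\kappa R$ with probability at least $0.9$.*

*Proof.* Fix a set $Y$ of at most $R$ links, before the slots make their choices. For a word $w$ of length at most $K$, consider the links in the pools $(v,b,h)$ whose height $h$ begins with $w$. Let $y_w(v,b)$ be the fraction of these that lie in $Y$. Let $\beta_w(u,a)$ be the average of $y_w(v,\pi(a))$ over the constraints $(u,v,\pi)$ with left variable $u$. A slot in layer $a$ of a gadget of type $(u,w)$ chooses a link in $Y$ with probability $\beta_{wa}(u,a)$.

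In the first two steps, $(u,v,\pi)$ is a uniformly random constraint. Independently, $w$ is a uniformly random word of a uniformly random length in $\{0,\dots,K-1\}$. Thus, $(u,w)$ is distributed like the type of a uniformly random one of the $m$ gadgets.

*Step 1: Decoding a labeling.* Let $Z_w(v)=\sum_by_w(v,b)$. By the sizes of the pools, $\mathbb E[Z_w(v)]=|Y|/M\le10^{-4}g$. Call $v$ *light* for $w$ if $Z_w(v)\le g/100$. This fails with probability at most $1/100$.

For fixed $w$, label each $u$ by a maximizer $\lambda(u)$ of $\beta_w(u,\cdot)$. Label each light $v$ randomly so that every $b$ has probability at least $100\,y_w(v,b)/g$. Label the other right variables arbitrarily. No labeling satisfies more than a fraction $1/g$ of the constraints, so
$$\mathbb E\bigl[y_w(v,\pi(\lambda(u)))\cdot\mathbf 1[v\text{ light}]\;\big|\;w\bigr]\le1/100.$$
Averaging over $w$ and adding the contribution of the variables that are not light gives
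$$\mathbb E\bigl[\max_a\beta_w(u,a)\bigr]\le2/100. \tag{5}$$

*Step 2: Extending the prefix.* Fix $u$ and $a$. As $w'$ runs through the prefixes of a uniformly random height, the numbers $\beta_{w'}(u,a)$ form a martingale in $[0,1]$. The expected squares of its $K$ increments sum to at most $1$. The next letter equals $a$ with probability $1/q$, so
$$\mathbb E_w\bigl[(\beta_{wa}(u,a)-\beta_w(u,a))^2\bigr]\le q/K.$$
Summing over $a$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\bigl[\max_a|\beta_{wa}(u,a)-\beta_w(u,a)|\bigr]\le\sqrt{q^2/K}=1/100.$$
With (5), we get $\mathbb E[\max_a\beta_{wa}(u,a)]\le3/100$. By Markov's inequality, at least $m/2$ gadgets satisfy $\max_a\beta_{wa}(u,a)\le1/16$.

*Step 3: Union bound.* Say that $Y$ *blocks* a gadget if, in some layer, at least $\Delta/2$ slots choose links in $Y$. The gadgets found in Step 2 are blocked independently, each with probability at most
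$$q\,2^\Delta16^{-\Delta/2}=q\,2^{-\Delta}\le2^{-\Delta/2}.$$
If fewer than $m/4$ gadgets are unblocked, then at least $m/4$ of those from Step 2 are blocked. As $\Delta\ge16$, this has probability at most $2^m2^{-\Delta m/8}\le2^{-gM/16}$.

As $\Lambda\ge1$, the number of sets $Y$ is at most
$$(eqM/R)^R\le(2^{14}\Lambda2^\Lambda)^R\le2^{16\Lambda R}=2^{0.0016\,gM}.$$
So every $Y$ leaves at least $m/4$ gadgets unblocked, except with probability at most $2^{-0.06\,gM}<0.02$. By Lemma 2, with probability at least $0.9$, every set of at most $R$ links leaves at least $m/8$ of the remaining gadgets unblocked. We assume this event.

*Step 4: Counting disagreements.* Consider any preorder, and let $Y$ be the set of links it omits. If $|Y|>R$, its disagreement exceeds $\kappa R$. Otherwise, at least $m/8$ remaining gadgets are unblocked. Each of these contains $\Delta/2$ arc-disjoint paths that start at distinct nodes $s_i$, end at $p_q$ and avoid $Y$.

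For each such path, the preorder omits an arc of the path that is not a link or, by transitivity, contains $s_ip_q$. Either costs $\kappa$. These pairs are distinct within a gadget. They are also distinct across gadgets, since each involves private nodes of exactly one gadget. The disagreement is thus at least $\kappa\Delta m/16=\kappa gM/16\ge\kappa R$. $\square$

### 4.5 Integrality gap and hardness

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $\kappa$, some instance with values in $\{\pm1,\pm\kappa\}$ has $D(c)>0$ and*
$$D(c)\ge\gamma\,(\kappa/\log\kappa)^{1/3}\,D_{\rm OCW}(c).$$

*Proof.* Let $q$ be the largest integer with $q^3\Delta\le\kappa$. Then $q=\Theta((\kappa/\log\kappa)^{1/3})$. Consider the game with one left variable, one right variable and one constraint for each of the $q$ cyclic shifts of $[q]$. Every labeling satisfies exactly one constraint, so the value is $1/q$. Apply the construction with $g=q$, for which $\Lambda=1$. By Lemmas 3 and 4, some outcome has $D_{\rm OCW}(c)\le6\kappa M$ and $D(c)\ge10^{-4}\kappa qM$. $\square$

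An algorithm *estimates $D(c)$ within $\rho$* if it outputs a number in $[D(c),\rho D(c)]$ with probability at least $0.9$. This is equivalent to estimating $1-T(c)$ within $\rho$. No preorder needs to be output.

**Theorem 3.** *Let $\varepsilon\in(0,1/3)$, and let $\kappa$ be a fixed integer that is sufficiently large in terms of $\varepsilon$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm estimates $D(c)$ within $\kappa^{1/3-\varepsilon}$, even for values in $\{\pm1,\pm\kappa\}$.*

*Proof.* Let $q$ be the largest power of two with $q^3\Delta\le\kappa$, and let $g=\lfloor q^{1-\varepsilon}\rfloor$. Apply the construction to the games of Theorem 1 with $\delta=1/(10q\Delta)$. By Lemma 3, games of large value yield $D(c)\le7\kappa M$. By Lemma 4, games of small value yield $D(c)\ge\kappa R$. Each statement holds with probability at least $0.9$. The ratio of the two thresholds is
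$$\frac{g}{7\cdot10^4\,\Lambda}=\kappa^{(1-\varepsilon)/3-o(1)},$$
which exceeds $\kappa^{1/3-\varepsilon}$ for large $\kappa$. An estimate within the latter factor would therefore distinguish the two cases with probability at least $0.8$. $\square$

**Remark 1.** The points in Lemma 3 satisfy $d_{ij}+d_{ji}\ge1$ for all $ij\in V_2$. Hence, both theorems hold also for partial ordering with the disagreement objective.

## 5 Algorithm

In this section, we show that the exponent $1/3$ cannot be increased. Fix a $\kappa$-bounded instance and a feasible point $d$. Define
$$L=8\lceil\kappa^{1/3}\rceil,\qquad\eta=\frac1{3L},\qquad\Phi=\sum_{ij\in V_2}\min\{d_{ij},1-d_{ij}\}.$$
As $|c_{ij}|\ge1$, we have $\Phi\le D_c(d)$.

We start from the arcs $S=\{ij\mid c_{ij}>0,\ d_{ij}\le\eta\}$, which loses a factor of $O(L)$. We then delete arcs until all pairs joined by a path have $d_{ij}\le1/3$. The main step deletes $O(\Phi/L^2)$ arcs, each of value at most $\kappa$. Our choice of $L$ balances $L$ against $\kappa/L^2$.

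### 5.1 Breaking long cycles

Call a digraph on $V$ *tame* if all its arcs are in $S$ and $d_{ij}\le1/3$ whenever $i$ and $j$ lie in the same strongly connected component. The following lemma is proved in Appendix A.

**Lemma 5.** *In randomized polynomial time, $(V,S)$ can be made tame by deleting arcs of expected total value at most $(756/\eta+42\kappa\eta^2)\,D_c(d)$.*

### 5.2 Cutting long paths

In a given digraph, call a pair $ab$ *connected* if there is a path from $a$ to $b$. Let $[s,t]$ be the set of nodes $v$ for which $sv$ and $vt$ are connected. Paths between nodes of $[s,t]$ stay in $[s,t]$. The cut in the next lemma minimizes a weighted number of tails and heads of its arcs.

**Lemma 6.** *Let $G$ be a subgraph of $(V,S)$, and let $st$ be a connected pair with $d_{st}>1/3$. In polynomial time, one can find a non-empty set $X$ of arcs whose deletion disconnects at least $L^2|X|/256$ connected pairs $ab$ with $a,b\in[s,t]$ and $d_{ab}\ge1/24$.*

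*Proof.* Restrict $G$ to $W=[s,t]$, and let $\ell(v)=\lfloor d_{sv}/\eta\rfloor$. Then $\ell(s)=0$ and $\ell(t)\ge L$. By (1), $\ell$ increases by at most one along each arc. An arc $uv$ has *rank* $p\in[L]$ if $\ell(u)=p-1$ and $\ell(v)=p$. Other arcs have no rank. Let $\omega_p=\min\{p,L+1-p\}$.

*The network.* For every $p\in[L]$, attach to each node $u$ with $\ell(u)=p-1$ an arc $uu^+$ to a new node $u^+$. Attach to each node $v$ with $\ell(v)=p$ an arc $v^-v$ from a new node $v^-$. These arcs are the *ports* of rank $p$, *owned* by $u$ and $v$, respectively. They have capacity $1/\omega_p$. Each node owns at most two ports.

Replace every ranked arc $uv$ by the two arcs $u^+v$ and $uv^-$, and keep the unranked arcs. All of these have infinite capacity. A path in the network thus traverses a ranked arc of $G$ by using a port of the same rank at one of its ends.

Compute a maximum $s$–$t$ flow, decomposed into paths, and a minimum cut. The cut has finite capacity and is saturated, and every flow path crosses it exactly once. Let $U$ be the set of nodes of $W$ on the side of $s$. Let $X$ be the set of arcs of $G$ from $U$ to $W\setminus U$. It is non-empty, as $st$ is connected.

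Every $uv\in X$ has a rank $p$. Since $u^+v$ and $uv^-$ have infinite capacity, both ports $uu^+$ and $v^-v$ belong to the minimum cut. Each carries flow $1/\omega_p$.

*Shares of ports.* For a tail $u$ of an arc in $X$ and a port $e$, consider the flow paths that use $uu^+$ and use $e$ no later. Let $\alpha(u,e)$ be their total flow divided by the capacity of $e$. For a head $v$, define $\alpha'(v,e)$ in the same way from the paths that use $v^-v$ and use $e$ no earlier. No path uses two ports of the cut, so
$$\sum_u\alpha(u,e)\le1\qquad\text{and}\qquad\sum_v\alpha'(v,e)\le1. \tag{6}$$

Let $uv\in X$ have rank $p$, and let $1\le i\le p\le j\le L$. Every path through $uu^+$ uses a port of rank $i$ no later. Every path through $v^-v$ uses a port of rank $j$ no earlier. Therefore,
$$\sum_{e\text{ of rank }i}\alpha(u,e)\ge\frac{\omega_i}{\omega_p}\qquad\text{and}\qquad\sum_{e'\text{ of rank }j}\alpha'(v,e')\ge\frac{\omega_j}{\omega_p}.$$
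Call a pair $(e,e')$ of ports of ranks $i$ and $j$ *far* if $j-i>L/4$. If $p\le L/2$, then
$$\sum_{(e,e')\text{ far}}\alpha(u,e)\,\alpha'(v,e')\ \ge\ \frac1{p^2}\sum_{i\le p}\omega_i\sum_{j>3L/4}\omega_j\ \ge\ \frac12\cdot\frac{L^2}{32}.$$
The same lower bound of $L^2/64$ holds for $p>L/2$, by the symmetry $p\mapsto L+1-p$.

*Counting pairs.* Sum this bound over $uv\in X$. By (6), each far pair contributes at most $1$ to the sum. So at least $L^2|X|/64$ far pairs contribute a positive amount. Their owners form at least $L^2|X|/256$ distinct pairs $ab$.

For each such pair, $a\in U$ and $b\in W\setminus U$, and there is an arc $uv\in X$ with paths from $a$ to $u$ and from $v$ to $b$. Hence, $ab$ is connected before $X$ is deleted and disconnected afterward. Finally, $\ell(a)\le i$ and $\ell(b)\ge j-1$, so
$$d_{ab}\ge d_{sb}-d_{sa}\ge(j-i-2)\,\eta\ge(L/4-1)\,\eta\ge1/24.\qquad\square$$

A pair with $d_{ab}$ close to $1$ may contribute almost nothing to $\Phi$. We avoid charging such pairs by choosing $[s,t]$ minimal.

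**Lemma 7.** *From a tame digraph, one can delete at most $6144\,\Phi/L^2$ arcs in polynomial time so that every connected pair $ij$ has $d_{ij}\le1/3$.*

*Proof.* While there is a connected pair $st$ with $d_{st}>1/3$, choose one for which $|[s,t]|$ is smallest, and delete the set $X$ of Lemma 6. The digraph remains tame and loses at least one arc in every iteration.

We claim that $d_{ab}\le17/24$ for every connected pair $ab$ in $[s,t]$. If $a$ and $b$ lie in one strongly connected component, this follows from tameness. Otherwise, a path from $a$ to $b$ leaves the component of $a$ by some arc $a'a''$. Then $[a'',b]\subseteq[s,t]\setminus\{a\}$, so $d_{a''b}\le1/3$ by minimality. Thus, $d_{ab}\le1/3+\eta+1/3\le17/24$.

Each pair counted by Lemma 6 therefore contributes at least $1/24$ to $\Phi$. No pair is disconnected twice. Summing over all iterations gives $\sum L^2|X|/256\le24\,\Phi$. $\square$

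### 5.3 Approximation guarantee

**Theorem 4.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm that, for every $\kappa\ge1$ and every $\kappa$-bounded instance with rational values, finds a preorder of expected disagreement at most $C\kappa^{1/3}D_{\rm LP}(c)$. The inequality $D(c)\le C\kappa^{1/3}D_{\rm LP}(c)$ holds for all $\kappa$-bounded instances.*

*Proof.* Let $d$ be optimal for the LP. Apply Lemmas 5 and 7, and return the reflexive and transitive closure of the remaining arcs.

Every negative pair in this preorder has $1-d_{ij}\ge2/3$, so these pairs cost at most $\frac32D_c(d)$. Positive pairs outside $S$ have total value at most $D_c(d)/\eta$. Every other omitted positive pair was deleted in Lemma 5 or Lemma 7. As $\Phi\le D_c(d)$, the expected disagreement is at most
$$\Bigl(\frac32+\frac{757}{\eta}+42\kappa\eta^2+\frac{6144\,\kappa}{L^2}\Bigr)D_c(d)=O(\kappa^{1/3})\,D_{\rm LP}(c).$$
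Rationality is needed only for the running time. $\square$

## 6 Conclusion

For $\kappa$-bounded values, the worst-case ratio between the minimum disagreement and its LP bound lies between $\Omega((\kappa/\log\kappa)^{1/3})$ and $O(\kappa^{1/3})$, with or without odd closed walk inequalities. Unless NP ⊆ BPP, no other polynomial-time bound or heuristic improves the exponent $1/3$. In this sense, the triangle relaxation used by Irmai et al. (2025) is already the best efficient estimate of the deviation $1-T(c)$, up to a factor of $\kappa^{o(1)}$ in the worst case.

The lower bounds are asymptotic in $\kappa$. They say nothing about values in $\{-1,1\}$ or about the factor $4$ for the maximum value objective. We leave open whether the factor $(\log\kappa)^{1/3}$ between Theorems 2 and 4 can be removed.

## A Appendix

### A.1 Proof of Lemma 5

We compute an ordered partition of $V$ and delete the arcs of $S$ that point *backward*, from a later class to an earlier one.

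Let $r=1/21$, so that $\eta\le r$. For $v\in W\subseteq V$, define
$$\psi(t)=\bigl(\min\{1,\max\{0,3-t/r\}\}\bigr)^2,\qquad\Psi_W(v)=\sum_{a\in W}\psi(d_{av}).$$
Let $f(v)$ be the number of nodes $a\in V$ for which $d_{av}$ or $d_{va}$ lies in $[r,4r]$. Then $\sum_vf(v)\le2\Phi/r=42\,\Phi$.

The partition is the output of $\mathrm{Split}(V)$. The procedure $\mathrm{Split}(W)$ outputs nothing if $W$ is empty and otherwise applies one of two rules:

1. If some $v\in W$ has $\Psi_W(v)<\eta^2f(v)$, output $\{v\}$, followed by $\mathrm{Split}(W\setminus\{v\})$.
2. Otherwise, choose independently a uniform pivot $a\in W$, a radius $\theta\in[2r,3r]$ with $\Pr[\theta\ge t]=\psi(t)$, and a uniform radius $\theta'\in[3r,4r]$. Let
$$A=\{v\in W\mid d_{av}\le\theta\},\qquad Q=\{v\in A\mid d_{va}\le\theta'\}.$$
Output $\mathrm{Split}(W\setminus A)$, then $Q$, then $\mathrm{Split}(A\setminus Q)$.

As $a\in Q$, there are at most $|V|$ calls on non-empty sets. For $u,v\in Q$, we have $d_{uv}\le d_{ua}+d_{av}\le7r=1/3$. Once the backward arcs are deleted, every strongly connected component lies in one class. So the result is tame.

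*Cost of rule 1.* The arcs that become backward are the arcs $av\in S$ with $a\in W$. Each has $\psi(d_{av})=1$, so there are fewer than $\eta^2f(v)$ of them. Over all calls, their value is at most $42\kappa\eta^2\Phi$.

*Cost of one application of rule 2.* Let $\rho_W(v)=\sqrt{f(v)\Psi_W(v)}/|W|$. An arc $uv\in S$ with $u,v\in W$ can become backward in two ways.

Firstly, $u\in A$ and $v\notin A$. This requires $d_{au}\le\theta<d_{au}+d_{uv}$. As $\sqrt\psi$ is non-increasing and $(1/r)$-Lipschitz, the probability for a fixed pivot $a$ is at most $2\sqrt{\psi(d_{au})}\,d_{uv}/r$. It is zero unless $d_{au}\in[r,3r]$, which holds for at most $f(u)$ pivots. By the Cauchy–Schwarz inequality, the average over $a$ is at most $2\rho_W(u)\,d_{uv}/r$.

Secondly, $u\in A\setminus Q$ and $v\in Q$. This requires $d_{av}\le\theta$ and $d_{va}\le\theta'<d_{va}+d_{uv}$. For fixed $a$, the probability is at most $\psi(d_{av})\,d_{uv}/r$. It is zero unless $d_{va}\in[2r,4r]$. As $\psi\le\sqrt\psi$, the average over $a$ is at most $\rho_W(v)\,d_{uv}/r$.

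*Summing over calls.* We claim, for every node $v$, that
$$\mathbb E\Bigl[\sum_W\rho_W(v)\Bigr]\le\frac{12}{\eta}, \tag{7}$$
where $W$ ranges over the calls that contain $v$ and apply rule 2. We may assume $f(v)>0$. Follow the nested calls that contain $v$ and track $z=\Psi_W(v)$, setting $z=0$ once $v$ is output. This number never increases.

Consider an application of rule 2. The event $v\in A$ has probability $z/|W|$. Conditioned on it, the pivot is $a$ with probability $\psi(d_{av})/z$. A node $b$ then contributes to the next value of $z$ only if $b\in A\setminus Q$, which implies $d_{ab}\le3r<d_{ba}$. This cannot hold for both $(a,b)$ and $(b,a)$. So the conditional expectation of the next value is at most
$$\frac1z\sum_{a,b\in W}\psi(d_{av})\,\psi(d_{bv})\,\mathbf 1[d_{ab}\le3r<d_{ba}]\le\frac z2.$$

The potential $\varphi(z)=\sqrt z/(\sqrt z+\eta\sqrt{f(v)})$ is increasing and concave, with values in $[0,1]$. As rule 1 does not apply, $\tau=\sqrt z/(\eta\sqrt{f(v)})$ is at least $1$. Hence,
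$$\varphi(z)-\varphi(z/2)=\frac{(\sqrt2-1)\,\tau}{(\tau+1)(\tau+\sqrt2)}\ge\frac1{12\,\tau}.$$
By Jensen's inequality, the expected decrease of $\varphi$ in this call is at least
$$\frac z{|W|}\cdot\frac1{12\,\tau}=\frac{\eta\,\rho_W(v)}{12}.$$
The total decrease is at most $1$, which proves (7).

Consequently, rule 2 makes an arc $uv\in S$ backward with probability at most $36\,d_{uv}/(r\eta)=756\,d_{uv}/\eta$. The expected total value of these arcs is at most $756\,D_c(d)/\eta$. Adding the cost of rule 1 and using $\Phi\le D_c(d)$ proves the lemma. $\square$
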